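# Cutting the greedy Hamiltonian path through noisy curves: a sharp recovery threshold and a critical BIC penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Chen and Dong cluster $K$ noisy curves of length $T$ by building a greedy Hamiltonian path and cutting its long edges. Their guarantee assumes a separation at which all within-class distances are smaller than all between-class distances, so it makes almost no use of the path. We ask what the path itself contributes. We consider a fixed number of classes of comparable size, with $K\to\infty$ and $\log K=o(T)$. The noise is i.i.d. with variance $\sigma^2$, has a continuous law, and satisfies convex concentration, as Gaussian and bounded noise do. We prove that exact recovery has a sharp threshold at the mean squared separation $(4-2\sqrt2)\sigma^2\sqrt{\log K/T}$. The constant does not depend on the noise law. Single linkage needs a strictly larger constant, which grows with the kurtosis. Below the threshold we find the exponent of the number of path edges that join different classes. For Gaussian noise with $\log^3K=o(T)$ and any separation above the threshold, we also show that the published BIC rule returns about $K^{0.429}$ clusters. Replacing its penalty constant 2 by any number in $(3+2\sqrt2,\,8]$ restores exact recovery in the same setting.

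## 1 Introduction

To group regional COVID-19 curves, Shi, Chen and Dong (2021) join the curves by an approximate shortest Hamiltonian path, delete its long edges, and report the pieces as clusters. The path comes from the heuristic Kruskal algorithm (HKA), used for two-sample testing by Biswas, Mukhopadhyay and Ghosh (2014) and for change point detection by Shi, Wu and Rao (2017, 2018). The number of deleted edges is selected by a Bayesian information criterion (BIC).

The HKA is Kruskal's spanning tree algorithm with one more rule: no vertex may have degree three. Without that rule the method is single linkage. The consistency theorem of Shi, Chen and Dong cannot tell the two methods apart, because its proof places every within-class distance below every between-class distance. It also uses an oracle cutoff in place of the BIC. Does the degree rule help or hurt, and does the BIC cut the path in the right place?

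Earlier work settles neither question. For Gaussian noise, Even, Giraud and Verzelen (2024, Proposition 4) show that single linkage succeeds at a mean squared separation $C\sigma^2(\sqrt{\log K/T}+\log K/T)$, with $C$ unspecified. They too order all the distances, so their argument also covers the path. The closest study of the HKA is by Ghoshal, Dawn, Roy and Ghosh (2026). They treat change points in fixed dimension, and in growing dimension with a fixed sample size. They point out that the HKA joins observations of small norm first, and that the degree rule prevents hubs. Hubs are observations that are close to many others (Radovanović, Nanopoulos and Ivanović, 2010), and Zhu and Chen (2023) improve graph-based tests by penalizing them. We measure these effects exactly when the dimension and the sample size both grow.

Our contributions, under Assumptions 1 and 2 below, are as follows. (1) We find the sharp recovery threshold of the path, and the exponent of the number of between-class edges below it. (2) We show that the degree rule strictly helps. For Gaussian noise, single linkage needs more than 3.5 times the squared separation. (3) For Gaussian noise with $\log^3K=o(T)$, above the threshold, we prove that the published BIC rule is inconsistent and find the penalties that repair it.

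## 2 Main results

We observe curves $\boldsymbol Z_1,\dots,\boldsymbol Z_K\in\mathbb R^T$ with

$$Z_{j,t}=\mu_{\delta(j),t}+\sigma\varepsilon_{j,t},\qquad 1\le j\le K,\ 1\le t\le T.$$

The classes are $\mathcal C_a=\{j:\delta(j)=a\}$ for $1\le a\le N$. Their mean curves $\boldsymbol\mu_a$ are arbitrary. The distance is $d(\boldsymbol Z,\boldsymbol Z')=\|\boldsymbol Z-\boldsymbol Z'\|/\sqrt T$.

The HKA examines all pairs in order of increasing distance. It accepts a pair as an edge unless this creates a cycle or a vertex of degree three. The result is a Hamiltonian path $\mathcal P$. Deleting $L-1$ of its edges gives clusters $\mathcal A_1,\dots,\mathcal A_L$, which Shi, Chen and Dong assess by the strict purity score

$$S^*=\frac1K\sum_{k=1}^L\max_a|\mathcal A_k\cap\mathcal C_a|-\frac{|L-N|}{\max(L,N)}.$$

This score is 1 exactly when the clusters are the classes. All limits are as $T\to\infty$, and $\ell=\log K$.

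**Assumption 1.** The $\varepsilon_{j,t}$ are i.i.d. with a fixed continuous distribution function, mean 0 and variance 1. There are constants $C_1,c_1>0$ such that, for every $T$, every convex 1-Lipschitz $f:\mathbb R^T\to\mathbb R$ and every $r>0$,

$$P\{|f(\boldsymbol\varepsilon_1)-\operatorname{median}f(\boldsymbol\varepsilon_1)|\ge r\}\le C_1e^{-c_1r^2}.$$

**Assumption 2.** $N$ is fixed, $K\to\infty$, $\ell=o(T)$, and $\min_a|\mathcal C_a|/K$ is bounded away from zero. Moreover,

$$\min_{a\ne a'}D_{aa'}\to D\in[0,\infty],\qquad\text{where }D_{aa'}=\frac{d^2(\boldsymbol\mu_a,\boldsymbol\mu_{a'})}{\sigma^2\sqrt{8\ell/T}}.$$

We put $D=\infty$ if $N=1$.

**Remark 1.** The concentration inequality holds for Gaussian noise and for all bounded noise (Talagrand, 1995; Ledoux, 2001). It implies that linear functions of the noise are sub-Gaussian. Continuity makes all distances distinct almost surely, and it gives $\kappa=E\varepsilon_{1,1}^4>1$.

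**Remark 2.** Shi, Chen and Dong need only a fourth moment. They require, however, that $d^2(\boldsymbol\mu_a,\boldsymbol\mu_{a'})>8\sigma^2$ and that $K$ be suitably small. Here the separation may tend to zero, and $K$ may exceed every power of $T$.

### 2.1 Clustering

Put $\rho=\sqrt{\kappa-1}/2$. Define the *weight* of a pair by

$$w_{ij}=\frac{d^2(\boldsymbol Z_i,\boldsymbol Z_j)/\sigma^2-2}{\sqrt{8\ell/T}},$$

which is an increasing function of its distance. Let $R$ be the number of edges of $\mathcal P$ that join different classes. We write w.h.p. for "with probability tending to 1".

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) Let $D>\sqrt2-1$. Then $R=N-1$ w.h.p. The largest weight of a within-class edge of $\mathcal P$ tends to $2\rho$ in probability. For each fixed $D'<D$, w.h.p. every between-class edge of $\mathcal P$ has weight above $2\rho+D'$. In particular, deleting the $N-1$ longest edges gives $S^*=1$ w.h.p.*

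*(b) Let $D<\sqrt2-1$. Then, in probability,*

$$\frac{\log R}{\log K}\to1-2D-D^2>0.$$

*In particular, w.h.p. no choice of deleted edges gives $S^*=1$.*

The value $D=\sqrt2-1$ corresponds to $d^2=(4-2\sqrt2)\sigma^2\sqrt{\log K/T}$.

To prepare the proof, write

$$w_{ij}=\rho(x_i+x_j)-y_{ij}+h_{ij},\qquad x_i=\frac{\|\boldsymbol\varepsilon_i\|^2-T}{\sqrt{2(\kappa-1)T\ell}},\qquad y_{ij}=\frac{\langle\boldsymbol\varepsilon_i,\boldsymbol\varepsilon_j\rangle}{\sqrt{2T\ell}}.$$

Within a class, $h_{ij}=0$. For $i\in\mathcal C_a$ and $j\in\mathcal C_{a'}$, put $\boldsymbol m=(\boldsymbol\mu_a-\boldsymbol\mu_{a'})/\sigma$. Then $h_{ij}=D_{aa'}+2\langle\boldsymbol m,\boldsymbol\varepsilon_i-\boldsymbol\varepsilon_j\rangle/\sqrt{8T\ell}$. By sub-Gaussianity, $\max_i|\langle\boldsymbol m,\boldsymbol\varepsilon_i\rangle|\le C\|\boldsymbol m\|\sqrt\ell$ w.h.p. Hence w.h.p., uniformly in $i,j$,

$$|h_{ij}-D_{aa'}|\le C'D_{aa'}^{1/2}(\ell/T)^{1/4}=o(1)(1+D_{aa'}).\tag{1}$$

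The idea is that the HKA uses up the vertices roughly in order of $x_i$. Competing edges then have nearly the same norm terms, and these cancel. The best partner of a typical vertex has $y\approx1$, whereas the best of order $K^2$ between-class pairs has $y\approx\sqrt2$. The difference is the threshold. Five lemmas make this precise.

Call a probability *negligible* if it is $O(K^{-C})$ for every $C$. Call a family $(\boldsymbol e_u)$ in $\mathbb R^T$ *regular* if, for all $u\ne u'$, each of

$$\Big|\frac{\|\boldsymbol e_u\|^2}T-1\Big|,\quad\frac{|\langle\boldsymbol e_u,\boldsymbol e_{u'}\rangle|}T,\quad\frac1T\Big|\sum_te_{u,t}\Big|,\quad\frac1T\sum_te_{u,t}^2\,I\{|e_{u,t}|>(T/\ell)^{1/4}\}$$

is at most $\omega$. For fixed $\omega>0$ and large $T$, Bernstein's inequality shows that the noise vectors fail to be regular with probability at most $CK^2e^{-c(\omega)T}$. We let $\omega=\omega_T\to0$ so slowly that this probability is negligible.

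A *box* is a product of intervals with nonempty interiors. Write $J(B)=\inf_{\boldsymbol z\in B}\|\boldsymbol z\|^2$.

**Lemma 1.** *Let $(\boldsymbol e,\boldsymbol e')$ be a deterministic regular pair. Put $Y=\langle\boldsymbol\varepsilon_1,\boldsymbol e\rangle/\sqrt{2T\ell}$, and define $Y'$ likewise from $\boldsymbol e'$. For every fixed box $B$, uniformly in the pair,*

$$P\{(x_1,Y,Y')\in B\}=K^{-J(B)+o(1)}.$$

*The same holds with $\boldsymbol e'$ and $Y'$ omitted.*

**Proof.** Let $\Lambda(p,q)=\log E\exp\{p(\varepsilon_{1,1}^2-1)/\sqrt{\kappa-1}+q\varepsilon_{1,1}\}$. Near the origin, $\Lambda=(p^2+q^2)/2+c_2pq+o(p^2+q^2)$ for a constant $c_2$. Sub-Gaussianity and the Cauchy–Schwarz inequality give $0\le\Lambda\le C(p^2+q^2)$ for small $|p|$ and all $q$. With $\nu=\sqrt{\ell/(2T)}$,

$$\log Ee^{\ell(\alpha x_1+\beta Y+\beta'Y')}=\sum_t\Lambda\big(\alpha\nu,(\beta e_t+\beta'e'_t)\nu\big).$$

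The indices with $\max(|e_t|,|e'_t|)>(T/\ell)^{1/4}$ contribute $O(\omega\ell)$, both to this sum and to its quadratic approximation. At the other indices, both arguments tend to zero uniformly. By regularity, the sum is $\ell\{(\alpha^2+\beta^2+\beta'^2)/4+o(1)\}$.

The limit in braces is finite and differentiable. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) therefore gives a large deviation principle at speed $\ell$ whose rate is its Legendre transform, $x^2+y^2+y'^2$. This holds along every sequence of regular pairs, which gives uniformity. ∎

Conditioning on $\boldsymbol\varepsilon_i$ shows that, for distinct $i,j,k$ and boxes $B$,

$$P\{(x_i,x_j,y_{ij})\in B\}=K^{-J(B)+o(1)},\qquad P\{(x_i,x_j,x_k,y_{ij},y_{ik})\in B\}=K^{-J(B)+o(1)}.\tag{2}$$

The upper bounds extend to closed sets by covering with boxes. In particular, for each $\eta>0$, w.h.p.

$$\max_i|x_i|\le1+\eta,\qquad\max_{i\ne j}(x_i^2+x_j^2+y_{ij}^2)\le2+\eta.\tag{3}$$

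We also need to count pairs. Let $M$ be the number of $(i,j)\in\mathcal C_a\times\mathcal C_{a'}$ with $(x_i,x_j,y_{ij})$ in a box $B$, where $a\ne a'$. Suppose that $J(B)<2$ and that the first two sides of $B$ meet $(-1,1)$. Then

$$EM=K^{2-J(B)+o(1)},\qquad M/EM\to1\text{ in probability}.\tag{4}$$

Indeed, disjoint pairs are independent. By (2), pairs sharing a vertex add at most $(EM)^2K^{-1+J'+o(1)}$ to the variance, where $J'<1$ is the value of $J$ on the corresponding side. Chebyshev's inequality gives (4).

**Lemma 2.** *Fix $q>\eta>0$. Uniformly over deterministic regular families $(\boldsymbol e_u)_{u\in A}$ with $|A|\ge K^{q^2}$, the event*

$$\max_{u\in A}\frac{\langle\boldsymbol\varepsilon_1,\boldsymbol e_u\rangle}{\sqrt{2T\ell}}<q-\eta$$

*has negligible probability.*

**Proof.** We use near orthogonality to sharpen concentration, in the spirit of Chatterjee (2014). Put $r=q-\eta/2$, and let $M$ count the $u$ with $\langle\boldsymbol\varepsilon_1,\boldsymbol e_u\rangle\ge r\sqrt{2T\ell}$. Lemma 1 gives $EM=|A|K^{-r^2+o(1)}\to\infty$ and $EM^2\le K^{o(1)}(EM)^2$. With $k=\lceil EM/2\rceil$, the Paley–Zygmund inequality gives $P(M\ge k)\ge K^{-o(1)}$.

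Let $f$ be the average of the $k$ largest values of $\langle\boldsymbol\varepsilon_1,\boldsymbol e_u\rangle/\sqrt T$. It is a maximum of linear functions, so it is convex. Its squared Lipschitz constant is at most $(1+\omega)/k+\omega=o(1)$.

Since $P(f\ge r\sqrt{2\ell})\ge K^{-o(1)}$, Assumption 1 forces the median of $f$ to be at least $(r-o(1))\sqrt{2\ell}$. A second use of Assumption 1 shows that $P\{f<(r-\eta/2)\sqrt{2\ell}\}$ is negligible. The maximum is at least $f$. ∎

We now follow the algorithm. Let $F(\lambda)$ be the forest of accepted edges of weight less than $\lambda$. A vertex is *free at* $\lambda$ if its degree in $F(\lambda)$ is at most one, and *isolated at* $\lambda$ if that degree is zero.

Let $\lambda_v$ be the weight of the second edge accepted at $v$, or $\infty$ if there is none. Then $v$ is free at $\lambda$ exactly when $\lambda\le\lambda_v$, and every accepted edge satisfies $w_{uv}\le\min(\lambda_u,\lambda_v)$. The acceptance rule gives

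$$u,v\text{ free at }\lambda\text{ and }w_{uv}<\lambda\quad\Longrightarrow\quad u,v\text{ lie in the same component of }F(\lambda).\tag{5}$$

Each component is a path and has one or two free vertices. Let $n_a(\lambda,z)$ count the $u\in\mathcal C_a$ that are free at $\lambda$ and have $x_u\le z$.

**Lemma 3.** *Fix $\eta>0$. W.h.p. the following holds for all $a,\lambda,z$ and all $q\ge\eta$. If $n_a(\lambda,z)\ge K^{q^2}$ and $v\in\mathcal C_a$ is free at $\lambda$, then*

$$\lambda\le\rho(x_v+z)-q+\eta.\tag{6}$$

*Consequently,*

$$n_a(\lambda,z)\le K^{\{(2\rho z-\lambda)_++\eta\}^2}.\tag{7}$$

**Proof.** Fix $v\in\mathcal C_a$ and condition on all the other noise vectors, which we may assume regular. This fixes the sorted list of pairs not containing $v$.

Suppose $v$ is free at $\lambda$. Then at most one edge at $v$ has been accepted, and rejected pairs have no effect on the algorithm. So $F(\lambda)$ is the output of the HKA on an initial segment of the fixed list, with at most one pair $vu$ inserted somewhere. There are at most $K^5$ such outputs. Each of them gives, as $z$ varies, at most $K+1$ sets

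$$A=\{u\in\mathcal C_a:\ u\text{ is free},\ x_u\le z,\ u\text{ is outside the component of }v\}.$$

This collection of sets does not depend on $\boldsymbol\varepsilon_v$. Apply Lemma 2 to each set, for a finite grid of values of $q$, and take a union bound over the sets and over $v$. W.h.p., every such set with $|A|\ge K^{q^2}-2$ contains a $u$ with $y_{uv}\ge q-\eta$.

The set belonging to the true forest $F(\lambda)$ has at least $n_a(\lambda,z)-2$ elements. For its element $u$, (5) gives

$$\lambda\le w_{uv}\le\rho(x_v+z)-q+\eta.$$

This is (6). For (7), write $n_a(\lambda,z)=K^{q^2}$ and, if $q\ge\eta$, take $v$ among the vertices counted. ∎

The same proof applies when one curve is removed from the sample and the normalization is kept. Define

$$s(z)=\sqrt{(1-z^2)_+},\qquad\psi(z)=\rho z-s(z),\qquad\varphi(x)=\rho x+\min_{z\ge x}\psi(z).$$

Put $x_0=-\rho/\sqrt{1+\rho^2}$. The function $\psi$ increases on $[x_0,\infty)$. For $x\ge1/x_0$, the minimum in $\varphi(x)$ is attained at $\max(x,x_0)$. Since $1/x_0<-1$, this range contains all the $x_i$ w.h.p. The function $\varphi$ is continuous and strictly increasing, and $\varphi(x)=2\rho x-s(x)$ for $x\ge x_0$.

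The next two lemmas locate the weight at which a vertex is used up.

**Lemma 4.** *Fix $x\in[x_0,1)$ and $\eta>0$. W.h.p. every class contains at least $K^{s(x)^2-\eta}$ vertices $u$ with $x_u\in[x,x+\eta]$ that are isolated at $\lambda^*=\varphi(x)-\eta$.*

**Proof.** Choose $\beta>0$ such that $\psi(z)\ge\psi(x)-\eta/2$ for all $z\ge x-\beta$. Put $\gamma=\min(\eta/2,\rho\beta,1)$ and

$$r_v=\rho(x+x_v)-\min(\lambda^*,\lambda_v).$$

We claim that, for each $\zeta>0$, w.h.p.

$$\#\{v:r_v\le r\}\le K^{(r-\gamma)_+^2+\zeta}\qquad\text{for all }r\in[0,2].\tag{8}$$

By monotonicity and a finite grid, it suffices to treat a single $r$.

If $x_v\ge x-\beta$, then $r_v\ge\rho x_v-\psi(x)+\eta\ge s(x_v)+\gamma$. So $r_v\le r$ implies $x_v^2\ge1-(r-\gamma)_+^2$. The expected number of such $v$ is at most $K^{(r-\gamma)_+^2+o(1)}$.

For the other vertices, cover $[-2,x-\beta]$ by finitely many intervals $[z-\zeta',z]$ with $z\le x-\beta$. If $x_v$ lies in such an interval and $r_v\le r$, then $v$ is free at $\lambda=\rho(x+z-\zeta')-r$. Here $2\rho z-\lambda\le r-\gamma+\rho\zeta'$. Thus (7), with sufficiently small errors, proves (8). The claim also holds for the sample with one curve removed.

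Let $p=P(x_u\in[x,x+\eta])$, so that $Kp\ge K^{s(x)^2-o(1)}$. W.h.p. each class $\mathcal C_a$ has at least $|\mathcal C_a|p/2$ vertices in this interval. It suffices to show that $o_P(Kp)$ of them fail to be isolated at $\lambda^*$. Let $u$ be one that fails, and let $uv$ be its first accepted edge. We have $w_{uv}\le\min(\lambda^*,\lambda_v)$, so (1) gives $y_{uv}\ge r_v-\zeta$. Take $\zeta$ small and consider two cases.

First, suppose $y_{uv}<\gamma/2$. Then $r_v\le\gamma$. By (8) there are at most $K^\zeta$ such $v$, and hence at most $2K^\zeta=o(Kp)$ such $u$.

Second, suppose $y_{uv}\ge\gamma/2$. Define $r_v^{(u)}$ from the run of the HKA without curve $u$. The two runs agree until $uv$ is accepted, so $v$ is also free at $w_{uv}$ in the run without $u$. Therefore

$$x_u\in[x,x+\eta]\quad\text{and}\quad y_{uv}\ge\max(r_v^{(u)}-\zeta,\gamma/2)\ \text{ for some }v.\tag{9}$$

Condition on all noise vectors except $\boldsymbol\varepsilon_u$. With probability $1-o(1)$, they are regular and the $r_v^{(u)}$ satisfy (8). In that case Lemma 1 bounds the conditional probability of (9) by

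$$pK^{o(1)}\Big[K^{1-(2-\zeta)^2}+\sum_rK^{(r-\gamma)_+^2+\zeta-\max(r-2\zeta,\gamma/2)^2}\Big],$$

where $r$ runs over a finite grid of $[0,2]$ with mesh at most $\zeta$. Since $(r-\gamma)_+^2-\max(r,\gamma/2)^2\le-\gamma^2/4$, this is $o(p)$ for small $\zeta$. On the exceptional event, the conditional probability is still at most $p$. Thus (9) has probability $o(p)$, and Markov's inequality completes the proof. ∎

**Lemma 5.** *Fix $\eta\in(0,1)$. W.h.p., $\lambda_v\le\varphi(x_v)+\eta$ for every $v$ with $x_v\le1-\eta$.*

**Proof.** Take $\beta\in(0,\eta/4)$ small, and then $\zeta$ much smaller. Put $\bar x_v=\max(x_v,x_0)$. Choose $z\in[\bar x_v+\beta,\bar x_v+2\beta]$ from a fixed finite grid in $[x_0,1)$.

By Lemma 4, $n_a(\lambda,z+\zeta)\ge K^{s(z)^2-\zeta}$ for all $a$ and all $\lambda\le\varphi(z)-\zeta$. Apply (6) at $\lambda=\min(\lambda_v,\varphi(z)-\zeta)$ to get

$$\min(\lambda_v,\varphi(z)-\zeta)\le\rho x_v+\psi(z)+(\rho+1)\zeta+\sqrt\zeta.$$

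On the other hand, $\varphi(z)\ge\rho x_v+\psi(z)+\rho\beta$. For small $\zeta$, the minimum must therefore be $\lambda_v$. Finally, $\varphi(x_v)=\rho x_v+\psi(\bar x_v)$, and $\psi(z)$ is uniformly close to $\psi(\bar x_v)$ when $\beta$ is small. ∎

**Proof of Theorem 1.** Fix $D'<D$ and a small $\eta>0$. Let $H=\{v:x_v>1-\eta\}$. By Lemma 1, $|H|\le K^{2\eta}$ w.h.p.

Consider a between-class edge $ij$ of $\mathcal P$ with $x_i\le x_j$ and $i\notin H$. Lemma 5 gives $w_{ij}\le\varphi(x_i)+\eta$. With $D''=D'-\eta$, it follows from (1) that

$$y_{ij}\ge D''+\rho x_j-\min_{z\ge x_i}\psi(z)\ge D''+q,\qquad q=\max\{s(x_i),s(x_j)\}.$$

The last step takes $z=x_i$ and $z=x_j$ in turn. Also, $x_i^2+x_j^2\ge2-2q^2$. By (2), the expected number of pairs with $y_{ij}\ge D''+q$ is at most $K^{\Gamma(D'')+o(1)}$, where

$$\Gamma(D'')=\max_{0\le q\le1}\{2q^2-(q+D'')_+^2\}.$$

The function $\Gamma$ is continuous. For $D''\ge0$ the expression in braces is convex in $q$, so

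$$\Gamma(D'')=\max(-D''^2,\ 1-2D''-D''^2).$$

*Part (a).* We may take $D''>\sqrt2-1$, so that $\Gamma(D'')<0$. Then w.h.p. every between-class edge of $\mathcal P$ has both ends in $H$. By (3), all distinct $i,j\in H$ satisfy $y_{ij}^2\le5\eta$. Hence

$$|w_{ij}-2\rho-h_{ij}|\le C\sqrt\eta,\tag{10}$$

where $C\ge1$ depends only on $\rho$. So every between-class edge has weight at least $2\rho+D'-C\sqrt\eta$.

Put $\lambda=2\rho+2C\sqrt\eta$. For small $\eta$, the forest $F(\lambda)$ has no between-class edge. Since $\varphi(1)=2\rho$, Lemma 5 shows that only vertices of $H$ are free at $\lambda$. By (10) and (5), any two free vertices of one class lie in the same component. Every component has a free vertex, so the components of $F(\lambda)$ are exactly the classes.

Thus $R=N-1$, and all within-class edges have weight below $\lambda$. Lemma 4, with $x$ close to 1, shows that some within-class edge has weight at least $2\rho-o_P(1)$. Since $\eta$ and $D'<D$ are arbitrary, part (a) follows.

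*Part (b), upper bound.* W.h.p., $R\le K^{\Gamma(D'')+\eta}+2|H|$. Let $D'\uparrow D$ and $\eta\downarrow0$.

*Part (b), lower bound.* Fix $\alpha>0$ with $r=1+D+\alpha<\sqrt2$, and put $\beta=\alpha/(8\rho)$. Let $\mathcal C_a,\mathcal C_{a'}$ be the two closest classes. Call $(i,j)\in\mathcal C_a\times\mathcal C_{a'}$ *short* if $x_i,x_j\in[0,\beta]$ and $y_{ij}\ge r$.

By (4), the number of short pairs is asymptotic to its mean, which is $K^{2-r^2+o(1)}$. By (1), w.h.p. all of them have $w_{ij}\le-1-\alpha/2$.

A short pair is accepted unless one of its ends, say $i$, already has an accepted edge $ik$ with $k\ne j$. In that case $w_{ik}\le\min(-1-\alpha/2,\lambda_k)$ and $y_{ik}\ge\rho x_k-w_{ik}-\eta$. Take $\eta\le\alpha/32$.

- If $x_k\ge-\beta$, then $y_{ik}\ge1+3\alpha/8-\eta$.
- If $x_k<-\beta$, Lemma 5 gives $w_{ik}\le2\rho x_k-s(x_k)+\eta$. Hence $y_{ik}\ge s(x_k)+\alpha/8-2\eta$.

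In both cases $y_{ik}\ge s(x_k)+\alpha/16$, so $x_k^2+y_{ik}^2\ge1+\alpha^2/256$. By (2), the expected number of triples $(i,j,k)$ with $(i,j)$ short and this last property is at most

$$K^{2-r^2-\alpha^2/256+o(1)}.$$

So w.h.p. almost all short pairs are accepted, and $R\ge K^{2-r^2-o(1)}$. Letting $\alpha\downarrow0$ gives the exponent $2-(1+D)^2=1-2D-D^2$.

Finally, if deleting edges produces the classes, then each class is a subpath of $\mathcal P$ and $R=N-1$. This completes the proof. ∎

### 2.2 Comparison with single linkage

Single linkage returns the components of the graph formed by all pairs of weight at most some cutoff.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and*

$$D<D_{\rm SL}:=\sqrt{2+4\rho^2}+\rho-\sqrt{1+\rho^2}.$$

*Then w.h.p. single linkage has $S^*<1$ at every cutoff. Moreover, $D_{\rm SL}>\sqrt2-1+\rho$.*

**Proof.** Fix a small $\eta>0$. W.h.p. some vertex $v$ has $x_v\ge1-\eta$. By (3), $x_k^2+y_{vk}^2\le1+3\eta$ for all $k\ne v$. The Cauchy–Schwarz inequality and (1) give

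$$\min_kw_{vk}\ge\rho-\sqrt{1+\rho^2}-O(\eta).$$

Any smaller cutoff leaves $v$ as a singleton.

Next put $q=(1-\eta)\sqrt{2/(1+2\rho^2)}$, so that $\rho q<1$. By (4), w.h.p. the two closest classes contain a between-class pair with $x_i,x_j\le-\rho q$ and $y_{ij}\ge q$. Its weight is at most $D-(1-\eta)\sqrt{2+4\rho^2}+o(1)$. Any larger cutoff merges two classes.

For $D<D_{\rm SL}$ and small $\eta$, every cutoff fails in one of these two ways. The last assertion follows from $\sqrt{2+4\rho^2}\ge\sqrt2\sqrt{1+\rho^2}$. ∎

For Gaussian noise, $\rho=1/\sqrt2$ and $D_{\rm SL}\approx1.482$, whereas the path needs only $D>0.414\ldots$. The gap is unbounded as the kurtosis grows.

**Remark 3.** Take two Gaussian classes with $\sqrt2-1<D<\sqrt2$. Almost all between-class pairs have weight $D+o(1)$, while the longest within-class edge of $\mathcal P$ has weight $\sqrt2+o_P(1)$. So the path recovers the classes at a cutoff that exceeds almost all between-class distances.

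### 2.3 Choosing the number of clusters

Let $d_{(1)}>\dots>d_{(K-1)}$ be the edge lengths of $\mathcal P$. Let $V_L$ be the sample variance of $d_{(L)},\dots,d_{(K-1)}$. For $c>0$, define

$$\mathrm{BIC}_c(L)=(K-1)\log V_L+cL\log(K-1).$$

Let $\hat L$ be the first $L\le K-3$ with $\mathrm{BIC}_c(L+1)\ge\mathrm{BIC}_c(L)$, or $K-2$ if there is none. Delete the $\hat L-1$ longest edges. With $c=2$, this is Algorithm 1 of Shi, Chen and Dong.

**Theorem 2.** *Suppose that the noise is Gaussian, Assumption 2 holds, $\ell^3=o(T)$ and $D>\sqrt2-1$.*

*(a) Let $0<c<3+2\sqrt2$, and let $x_c\in(0,1)$ solve $1+\sqrt2\,x-\sqrt{1-x^2}=\sqrt c$. Then, in probability,*

$$\frac{\log\hat L}{\log K}\to1-x_c^2\qquad\text{and}\qquad S^*\to0.$$

*For $c=2$, we have $x_c=(2-\sqrt2+2^{3/4})/3$ and $1-x_c^2\approx0.429$.*

*(b) If $3+2\sqrt2<c<(1+\sqrt2+D)^2$, then $S^*=1$ w.h.p. In particular, each $c\in(3+2\sqrt2,\,8]$ works for every $D>\sqrt2-1$.*

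*(c) If $N=2$ and $c>(1+\sqrt2+D)^2$, then $\hat L=1$ w.h.p.*

Part (a) includes $N=1$, where there is no cluster structure at all. Part (c) shows that no constant above 8 works all the way down to the threshold.

The proof needs the variance of the edge lengths, which lives on a finer scale than Theorem 1. Put $b=\sqrt{2\ell}$ and

$$W_{ij}=2\sqrt T\Big\{\frac{d(\boldsymbol Z_i,\boldsymbol Z_j)}{\sigma\sqrt2}-1\Big\}+b.$$

Since $d/(\sigma\sqrt2)=(1+wb/\sqrt T)^{1/2}$, we have, uniformly for bounded weights,

$$W_{ij}=b(1+w_{ij})+o(1).\tag{11}$$

By (3), all within-class weights are bounded w.h.p.

**Lemma 6.** *Under the conditions of Theorem 2, the sums over the within-class edges of $\mathcal P$ satisfy $K^{-1}\sum W_{ij}\to0$ and $K^{-1}\sum W_{ij}^2\to2$ in probability.*

**Proof.** Put $\xi_i=bx_i$ and $g_{ij}=by_{ij}$. The $\xi_i$ are i.i.d. with mean 0, variance 1 and bounded fourth moment. Label each within-class edge so that $\xi_i\le\xi_j$. Then

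$$b(1+w_{ij})=2\rho\xi_i+\Delta_{ij},\qquad\Delta_{ij}=\rho(\xi_j-\xi_i)+(b-g_{ij}).$$

Fix $\eta>0$. We first sharpen Lemma 2. With probability $1-O(K^{-10})$, the noise vectors are regular with $\omega=O(\sqrt{\ell/T})=o(1/\ell)$. Take a deterministic family with this property and with $|A|\ge K/\ell^4-2$.

The variables $G_u=\langle\boldsymbol\varepsilon_1,\boldsymbol e_u\rangle/\|\boldsymbol e_u\|$ are standard normal, with correlations at most $\varrho=2\omega$. Slepian's (1962) inequality says that raising the correlations can only increase $P(\max_uG_u\le z)$. Compare with $\sqrt{1-\varrho}\,G'_u+\sqrt\varrho\,G'_0$, where the $G'$ are independent standard normals. Writing $\bar\Phi$ for the normal tail, we get, for large $T$,

$$P\{\max_uG_u\le b-\eta/3\}\le\exp\{-|A|\bar\Phi(b-\eta/8)\}+\exp\{-\eta^2/(128\varrho)\}.$$

Both terms are negligible, because $|A|\bar\Phi(b-\eta/8)\ge\ell^{-5}e^{\eta b/8}$ and $\varrho\ell\to0$. So $\max_u\langle\boldsymbol\varepsilon_1,\boldsymbol e_u\rangle/\sqrt T\ge b-\eta/2$ outside an event of negligible probability.

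Repeat the proof of Lemma 3 with this estimate, taking $v$ among the vertices counted. W.h.p., for all $a,\lambda,z$,

$$n_a(\lambda,z)\ge K/\ell^4\quad\Longrightarrow\quad b(1+\lambda)\le2\rho bz+\eta/2.\tag{12}$$

Cover $[-2b,2b]$ by $O(b)$ intervals $[bz-\eta/(8\rho),\,bz]$. Suppose $\xi_i$ lies in one of them and $\Delta_{ij}>\eta$. Then $i$ is free at the value $\lambda$ defined by $b(1+\lambda)=2\rho bz+3\eta/4$. By (12), each interval has fewer than $K/\ell^4$ such vertices per class. Hence only $O(Kb/\ell^4)$ edges have $\Delta_{ij}>\eta$.

Also, $P(g_{ij}>b+\eta)\le\bar\Phi(b+\eta/2)+O(K^{-10})$. The expected number of pairs with $g_{ij}>b+\eta$ is therefore $O(Ke^{-\eta b/2})=o(K/\ell^2)$.

It follows that, w.h.p., all but $K/\ell^2$ within-class edges satisfy $\Delta_{ij}\le\eta$ and $b-g_{ij}\ge-\eta$. On these edges, $|\Delta_{ij}|\le\eta$ and $0\le\rho(\xi_j-\xi_i)\le2\eta$. On the remaining edges, both quantities are $O(b)$ by (3). Since $\eta$ is arbitrary, (11) gives

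$$\sum\{(W_{ij}-2\rho\xi_i)^2+(W_{ij}-2\rho\xi_j)^2\}=o_P(K).$$

By Theorem 1(a), w.h.p. all but $2N$ vertices lie on exactly two within-class edges. Hence

$$\sum W_{ij}=2\rho\sum_v\xi_v+o_P(K),\qquad\sum W_{ij}^2=4\rho^2\sum_v\xi_v^2+o_P(K).$$

As $4\rho^2=2$, the lemma follows from Chebyshev's inequality. ∎

**Proof of Theorem 2.** An increasing affine change of the lengths does not affect $\hat L$, so we work with the $W$'s. At step $L$ there remain $n=K-L$ values, with maximum $W_{(L)}$, mean $m_L$ and sample variance $V_L$. Put $z_L^2=(W_{(L)}-m_L)^2/V_L$. The formula for deleting one observation is

$$\frac{V_{L+1}}{V_L}=\frac{n-1}{n-2}\Big\{1-\frac{nz_L^2}{(n-1)^2}\Big\}.$$

Fix $\zeta>0$. For large $K$, uniformly in $L\le K/\ell^2$, the rule therefore continues if $z_L^2\ge(c+\zeta)\ell$ and stops if $z_L^2\le(c-\zeta)\ell$.

Suppose first that $L<N$. By Theorem 1(a), the longest remaining edge joins two classes, and $W_{(L)}\ge b(1+\sqrt2+D')$ for any fixed $D'\in(0,D)$. Lemma 6 gives $m_L=o_P(W_{(L)})$ and $V_L\le2+o_P(1)+O(W_{(L)}^2/K)$. Hence

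$$z_L^2\ge\{(1+\sqrt2+D')^2-o_P(1)\}\ell.$$

So the rule reaches $L=N$ w.h.p. whenever $c<(1+\sqrt2+D)^2$.

Now suppose that $N\le L\le K/\ell^2$. Only within-class edges remain. At most $K/\ell^2$ within-class edges have been deleted, and each has $W=O(b)$. By Lemma 6, $m_L\to0$ and $V_L\to2$ in probability, uniformly in this range. If $w_{(L)}$ denotes the $L$th largest weight in $\mathcal P$, then (11) gives

$$z_L^2=\{(1+w_{(L)})^2+o_P(1)\}\ell.\tag{13}$$

Also, $1+w_{(L)}\ge-o_P(1)$, because $W_{(L)}\ge m_L$.

*Part (b).* Theorem 1(a) gives $w_{(N)}\to\sqrt2$. Thus $z_N^2/\ell\to3+2\sqrt2<c$, and the rule stops at $N$. For the last assertion, note that $(1+\sqrt2+D)^2>8$ when $D>\sqrt2-1$.

*Part (a).* For fixed $x\in(0,1)$, we claim that

$$\#\{\text{edges of }\mathcal P\text{ with weight}>\varphi(x)\}=K^{1-x^2+o_P(1)}.$$

By Lemma 5, the ends of such an edge have $x_v\ge x-o_P(1)$, which gives the upper bound. Lemma 4, applied slightly above $x$, gives the lower bound.

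On $[0,1]$, the function $1+\varphi(x)=1+\sqrt2\,x-\sqrt{1-x^2}$ increases from $0$ to $1+\sqrt2$. Take $\zeta>0$ small. If $x\in(x_c,1)$, then (13) shows that w.h.p. the rule continues at every $L\le K^{1-x^2-\zeta}$. If $x\in(0,x_c)$, it shows that w.h.p. the rule has stopped by $L=\lceil K^{1-x^2+\zeta}\rceil$. This proves the limit for $\hat L$.

All between-class edges have then been deleted, so the first term of $S^*$ equals 1. Hence $S^*=N/\hat L\to0$.

*Part (c).* By (10) and (1), the single between-class edge has weight $\sqrt2+D+o_P(1)$. Thus $m_1\to0$, $V_1\to2$ and $z_1^2/\ell\to(1+\sqrt2+D)^2<c$. The rule stops at $L=1$. ∎

## 3 Discussion and Conclusions

In the model studied here, the degree rule is a source of statistical strength. Curves with a small noise norm are close to many curves of every class, and they defeat single linkage. The HKA gives them two neighbours each and then sets them aside. This removes the kurtosis from the recovery threshold.

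The same ordering leaves the curves with the largest noise norm to the end, where they have few partners to choose from. Their edges are long enough for the published BIC to treat them as cluster boundaries. Under the conditions of Theorem 2, changing the penalty constant from 2 to 7, for example, gives exact recovery down to the threshold. Neither $N$ nor $\sigma$ needs to be known.

These results are asymptotic. The $o(1)$ terms in the exponents may be large for a few hundred curves, so Theorem 2 does not contradict the simulations of Shi, Chen and Dong. Our threshold is also specific to the path. Methods that pool information across curves recover Gaussian mixtures at a smaller order of separation (Chen and Yang, 2021; Ndaoud, 2022).

We have not treated the boundary values of $D$ and $c$, serially dependent noise, or the BIC under non-Gaussian noise. It would also be interesting to know whether the exact shortest Hamiltonian path has the same threshold as its greedy approximation.
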